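\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}^0}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\area}{area}

\begin{document}

\title[Lower bounds for the subset sum condition]{Lower Bounds for the Subset Sum Condition in Semi-Discrete Optimal Transport on Disconnected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bansil's algorithm for semi-discrete optimal transport from a source with disconnected support assumes that the subset sums of the target weights avoid those of the component masses. For two components and $N$ sites this is a list of $2^N-2$ conditions. We show that fewer than $2^{N-1}$ of them are ever needed for uniqueness of the dual solution. For the quadratic cost we construct one planar source, with two non-convex components, such that for every $N\geq3$ a suitable set of sites needs at least $2^{N-3}$ of them. For any two disjoint convex bodies in dimension at least two, suitable sites need at least $4^{\lfloor N/5\rfloor}$. Finally, for the quadratic cost and a union of disjoint convex polygons in the plane, deciding whether the dual solution is unique for all positive weights is strongly coNP-complete. For two such polygons it is a linear program.
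\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $\mu$ be an absolutely continuous probability measure on a compact set $X\subset\R^n$. Let $y_1,\dots,y_N$ be distinct points, called \emph{sites}, with positive weights $\lambda^1,\dots,\lambda^N$ adding up to $1$. The semi-discrete optimal transport problem for a cost $c$ is
\begin{align*}
\min\Big\{\int_X c(x,T(x))\,d\mu \;:\; \mu(T^{-1}(y_i))=\lambda^i \text{ for all } i\Big\}.
\end{align*}
It is usually solved by applying Newton's method to its dual, which is a concave maximization problem in $N$ variables.

Suppose that $\spt\mu$ has components $X_1,\dots,X_M$. The dual solution may then fail to be unique up to a constant, and the Hessian may degenerate. Bansil \cite{Ban19} rules this out, and proves convergence of a two stage algorithm, by assuming that
\begin{align}\label{eqn: SS}
\sum_{i\in S}\lambda^i\neq\sum_{k\in J}\mu(X_k)\qquad\text{for all }\emptyset\neq S\subsetneq\{1,\dots,N\},\quad J\subset\{1,\dots,M\}.
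\end{align}
This hypothesis consists of exponentially many conditions, and testing it is a subset sum problem. It also makes no use of the geometry. One may hope that most of the conditions can be discarded once the source and the sites are known. For the quadratic cost on the line this is so: the cells are ordered intervals, and with two components only $N-1$ conditions can matter.

Our goal is to find out how far \eqref{eqn: SS} can be weakened in higher dimensions. We first take $M=2$, where \eqref{eqn: SS} is a list of $2^N-2$ conditions. For any of the costs considered in \cite{Ban19}, at most $2^{N-1}-1$ of them are needed for uniqueness (Proposition \ref{prop: walls}). Our first main result is that this is sharp up to a factor of four, already for the quadratic cost in the plane. There is a fixed source, supported on two smooth and arbitrarily small non-convex perturbations of a square, such that for each $N\geq3$ some set of $N$ sites needs $2^{N-3}$ conditions (Theorem \ref{thm: main count}). Dropping any one of these admits weights with a singular Hessian and a non-unique dual solution. Convexity does not remove the exponential growth: for any two disjoint convex bodies in $\R^n$, $n\geq2$, some sites need $4^{\lfloor N/5\rfloor}$ conditions (Theorem \ref{thm: convex count}).

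We then ask whether one can recognize the instances in which no condition is needed at all. For two components this happens exactly when there is one Laguerre diagram in which every cell meets both components (Theorem \ref{thm: alternative}). For the quadratic cost and two convex polygons, this is a linear program. Our second main result is that for arbitrarily many convex polygons in the plane the same question is coNP-complete, even when the data are written in unary (Theorem \ref{thm: hard}). So unless $\mathrm{P}=\mathrm{NP}$, no procedure that runs in polynomial time can replace \eqref{eqn: SS} by a list containing exactly the conditions that are needed, even when that list is empty.

\section{Setup}

\subsection{Notations and Conventions}

We mostly keep the notation of \cite{Ban19}. Components of vectors are superscripts, $\ov_S\in\R^N$ is the indicator vector of $S$, and $\ov$ is the vector of ones. We always have $N\geq2$. The functions $c_i:=c(\cdot,y_i)$ are continuous on $X$, and we assume that
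\begin{align}\label{eqn: ties}
\mu(\{c_i-c_j=t\})=0\qquad\text{for all } i\neq j,\ t\in\R.
\end{align}
This follows from the regularity and twist conditions of \cite{Ban19}. The support of $\mu$ is a disjoint union of compact connected sets $X_1,\dots,X_M$. We put $\chi^k=\mu(X_k)$, $X_J=\bigcup_{k\in J}X_k$ and $\lambda(S)=\sum_{i\in S}\lambda^i$, and we define $\chi(J)$ similarly.

For $\psi\in\R^N$ let
\begin{align*}
u_\psi=\min_i\,(c_i+\psi^i),\qquad \Lag_i(\psi)=\{x\in X: c_i(x)+\psi^i=u_\psi(x)\},\qquad G^i(\psi)=\mu(\Lag_i(\psi)).
\end{align*}
Let $\K$ be the set of $\psi$ for which every $G^i(\psi)$ is positive. Kantorovich's functional is $\Phi_\lambda(\psi)=\int u_\psi\,d\mu-\inner{\psi}{\lambda}$.

We use the following standard facts (see \cite{KMT19,MT20}). The map $G$ is continuous. The functional $\Phi_\lambda$ is concave and has gradient $G-\lambda$. For positive $\lambda$ it has a maximizer, and its maximizers are the solutions of $G(\psi)=\lambda$. The set $\K$ is bounded modulo $\ov$. We also use the following comparison, which is immediate from the definition of the cells:
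\begin{align}\label{eqn: comparison}
\text{if $i$ minimizes } j\mapsto\psi^j-\tilde\psi^j,\text{ then }\Lag_i(\tilde\psi)\subset\Lag_i(\psi).
\end{align}

\begin{defin}
A positive weight vector $\lambda$ is \emph{degenerate} if $\Phi_\lambda$ has two maximizers whose difference is not a multiple of $\ov$.

Let $\emptyset\neq J\subsetneq\{1,\dots,M\}$. We say that $\psi$ \emph{separates} $J$ if no cell $\Lag_i(\psi)$ meets both $X_J$ and $X_{J^c}$. We say that $\psi$ \emph{bridges} $J$ if every cell meets both. Cells are allowed to be empty in the definition of separation.
\end{defin}

All of our examples use the quadratic cost $c(x,y)=\frac12|x-y|^2$, with $X$ a convex set containing $\spt\mu$. In that case
\begin{align*}
c_i(x)+\psi^i=\tfrac12|x|^2-\ell_i(x),\qquad \ell_i(x)=\inner{x}{y_i}-\psi^i-\tfrac12|y_i|^2.
\end{align*}
So choosing $\psi$ is the same as choosing affine functions $\ell_i$ with gradients $y_i$, and the $i$th cell is the set where $\ell_i$ is the largest of them.

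\begin{rmk}\label{rmk: densities}
The components in our examples carry densities that satisfy the regularity and Poincar\'e--Wirtinger hypotheses of \cite{Ban19}. On a convex body take a multiple of the distance to the complement. This is Lipschitz on $\R^n$ and log-concave, so it satisfies a $(1,1)$-Poincar\'e--Wirtinger inequality \cite{KLS95}. Both the Lipschitz property and the inequality are preserved by the area preserving shears of Section \ref{sec: count}.
\end{rmk}

\subsection{Previous Results}

Kitagawa, M\'erigot and Thibert \cite{KMT19} proved global convergence of a damped Newton method for sources satisfying a Poincar\'e--Wirtinger inequality, which forces the support to be connected. The closest work to ours is \cite{Ban19}. There the spectral gap of $DG$ is bounded below by a power of the margin $d_\lambda$ with which \eqref{eqn: SS} holds. Uniqueness of the maximizer, a zone of convergence for Newton's method, and convergence of the cells are deduced from this bound. It is also shown there that computing $d_\lambda$ is a variant of the subset sum problem. Which of the excluded weights are really degenerate is not discussed.

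Staudt, Hundrieser and Munk \cite{SHM22} prove uniqueness of Kantorovich potentials on general disconnected supports under a non-degeneracy condition of the same kind as \eqref{eqn: SS}. Ford \cite[Theorem 1.3]{For26} gives a sufficient condition for uniqueness in terms of a bipartite graph built from the optimal plans. These criteria concern one pair of marginals at a time. Theorem \ref{thm: degenerate} below is a semi-discrete variant of them, and we claim no novelty for it. We know of no earlier lower bound on the number of conditions needed for a fixed number of components. If $M\geq N$, exponential examples are immediate: put one small component in each cell of a diagram.

Chandrasekaran, Kabadi and Murty \cite{CKM82} showed that testing a linear program for degeneracy is NP-complete. For transportation problems that question fixes the marginals and ignores the cost, whereas we fix the geometry and let the weights vary. The \#P-hardness of semi-discrete transport proved in \cite{TSK23} concerns the value of the problem and requires growing dimension.

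Two of our tools are borrowed. The fixed point argument in Section \ref{sec: alternative} is the Collatz--Wielandt argument of nonlinear Perron--Frobenius theory \cite{GG04,AGG12}. The use of enclosed area to give every cycle of a plane graph a non-zero weight, in Lemma \ref{lem: zero cycle}, is from \cite{TV12}.

\subsection{Outline of the Paper}

Section \ref{sec: degenerate} describes the degenerate weights and bounds the number of necessary conditions from above. Section \ref{sec: count} contains the two lower bounds. Section \ref{sec: alternative} characterizes uniqueness for all weights, and Section \ref{sec: hard} proves the hardness result.

\section{Degenerate Weights}\label{sec: degenerate}

\begin{thm}\label{thm: degenerate}
A positive weight vector $\lambda$ is degenerate if and only if $\lambda=G(\psi)$ for some $\psi$ that separates some $J$. In that case let $S$ be the set of indices whose cells meet $X_J$. Then $\lambda(S)=\chi(J)$, and $G(\psi+t\ov_S)=\lambda$ for all small $|t|$. In particular $DG(\psi)\ov_S=0$ whenever $G$ is differentiable at $\psi$.
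\end{thm}

We begin with a stability property.

\begin{lem}\label{lem: stable}
Suppose that $\psi$ separates $J$, and let $S$ be the set of indices whose cells meet $X_J$. For $\tilde\psi$ near $\psi$, the cells with index in $S$ miss $X_{J^c}$ and the other cells miss $X_J$. For small $|t|$, replacing $\psi$ by $\psi+t\ov_S$ does not change the intersection of any cell with $\spt\mu$. It adds $t$ to $u_\psi$ on $X_J$ and leaves $u_\psi$ unchanged on $X_{J^c}$.
\end{lem}

\begin{proof}
If $\Lag_i(\psi)$ misses a compact set, then $c_i+\psi^i-u_\psi$ has a positive minimum on that set. This gives the first claim. Hence, near $\psi$, only indices in $S$ compete on $X_J$ and only indices outside $S$ compete on $X_{J^c}$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: degenerate}]
Suppose that $\psi$ separates $J$ and $G(\psi)=\lambda$. The cells indexed by $S$ cover $X_J$ and miss $X_{J^c}$. So $S$ is a non-empty proper subset and $\lambda(S)=\chi(J)$. By Lemma \ref{lem: stable}, $\psi+t\ov_S$ is a maximizer for small $|t|$.

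Conversely, let $\psi_0,\psi_1$ be maximizers such that $w=\psi_1-\psi_0$ is not constant. Their midpoint $\psi$ is also a maximizer. We have $u_\psi\geq\frac12(u_{\psi_0}+u_{\psi_1})$, and the two sides have the same integral. By continuity they agree on $\spt\mu$. Therefore any $x\in\spt\mu\cap\Lag_i(\psi)$ lies in both $\Lag_i(\psi_0)$ and $\Lag_i(\psi_1)$, and so
\begin{align*}
u_{\psi_1}(x)-u_{\psi_0}(x)=w^i.
\end{align*}
Thus $u_{\psi_1}-u_{\psi_0}$ takes finitely many values on $\spt\mu$, and it is constant on each $X_k$. Let $J$ be the set of $k$ for which this constant equals $\max_iw^i$. Every cell meets $\spt\mu$ and $w$ is not constant, so $J$ is non-empty and proper. The displayed identity shows that $\psi$ separates $J$.
\end{proof}

Next we show that empty cells do not matter when we only ask whether a degenerate weight exists.

\begin{lem}\label{lem: fill}
If some $\psi\in\R^N$ separates $J$, then some $\psi\in\K$ separates $J$. Consequently a degenerate weight exists if and only if some $\psi\in\R^N$ separates some $J$.
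\end{lem}

\begin{proof}
Choose a separating $\psi$ with as many cells of positive mass as possible, and suppose that $G^i(\psi)=0$. The other cells are closed and have full measure, so they cover $\spt\mu$. We may therefore increase $\psi^i$ until the $i$th cell is empty, without changing $u_\psi$ on $\spt\mu$. Put
\begin{align*}
\theta_1=\max_{X_J}\,(u_\psi-c_i),\qquad \theta_2=\max_{X_{J^c}}\,(u_\psi-c_i).
\end{align*}
After the shift of Lemma \ref{lem: stable} we may assume that $\theta_1\neq\theta_2$.

Now lower $\psi^i$ to $\max(\theta_1,\theta_2)-s$, where $0\leq s<|\theta_1-\theta_2|$. The $i$th cell misses one of $X_J$, $X_{J^c}$ and the other cells can only shrink, so $J$ is still separated. At $s=0$ the masses are unchanged, by \eqref{eqn: ties}. For small $s>0$ the positive masses stay positive, and the $i$th cell contains a non-empty relatively open subset of $\spt\mu$. This contradicts the choice of $\psi$. The last claim follows from Theorem \ref{thm: degenerate}.
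\end{proof}

For the rest of this section let $M=2$. For positive weights, \eqref{eqn: SS} says that $\lambda$ avoids the hyperplanes
\begin{align*}
H_S=\{\lambda:\inner{\lambda}{\ov}=1,\ \lambda(S)=\chi^1\},\qquad \emptyset\neq S\subsetneq\{1,\dots,N\}.
\end{align*}

\begin{defin}
A set $S$ is \emph{essential} if there is $\psi\in\K$ such that the cells with index in $S$ miss $X_2$ and the other cells miss $X_1$.
\end{defin}

\begin{prop}\label{prop: walls}
Let $M=2$. Every degenerate weight lies on $H_S$ for some essential $S$. For each essential $S$, the degenerate weights contain a non-empty relatively open subset of $H_S$. The number of essential sets is at most $2^{N-1}-1$, and it equals the least number of hyperplanes of $\{\inner{\lambda}{\ov}=1\}$ that cover the degenerate weights.
\end{prop}

\begin{proof}
The first claim is contained in Theorem \ref{thm: degenerate}.

Let $\psi$ witness that $S$ is essential, put $\lambda=G(\psi)$, and let $\tilde\lambda\in H_S$ tend to $\lambda$. Consider the transport problem from $\mu|_{X_1}$ to the sites in $S$, with weights $(\tilde\lambda^i)_{i\in S}$. Normalize its dual solution so that one fixed coordinate agrees with $\psi$. These solutions are bounded, and every limit point solves the problem with weights $(\lambda^i)_{i\in S}$. As $X_1$ is connected, Theorem \ref{thm: degenerate} shows that the limit is $(\psi^i)_{i\in S}$. (If $|S|=1$ this is trivial.) The same holds for $X_2$ and $S^c$.

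Joining the two solutions gives a vector $\tilde\psi$ tending to $\psi$. By Lemma \ref{lem: stable}, for $\tilde\lambda$ near $\lambda$ this vector separates the components and satisfies $G(\tilde\psi)=\tilde\lambda$. Hence $\tilde\lambda$ is degenerate.

Suppose that $\psi$ witnesses $S$ and $\tilde\psi$ witnesses $S^c$. By \e{}\eqref{eqn: comparison}, $\Lag_i(\tilde\psi)\subset\Lag_i(\psi)$ for some $i$. One of these two cells misses $X_1$ and the other misses $X_2$. So the smaller one has mass zero, a contradiction. Thus at most half of the $2^N-2$ sets are essential.

Finally, $H_S=H_{S'}$ forces $S'\in\{S,S^c\}$, so the essential hyperplanes are distinct. A finite family of hyperplanes that covers an open subset of $H_S$ must contain $H_S$. This proves the last claim.
\end{proof}

\section{Number of Essential Conditions}\label{sec: count}

In this section the cost is quadratic. Our main result shows that the bound in Proposition \ref{prop: walls} has the right order.

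\begin{thm}\label{thm: main count}
There are disjoint sets $X_1,X_2\subset\R^2$, each the image of a unit square under a smooth area preserving diffeomorphism, with the following property. For every $N\geq3$ there are $N$ sites such that every absolutely continuous $\mu$ with support $X_1\cup X_2$ has at least $2^{N-3}$ essential sets. The diffeomorphisms can be taken arbitrarily close to the identity in $C^\infty$.
\end{thm}

We put small teeth on the facing sides of two squares, alternately on the upper and the lower square. Two sites cover the bulk of the two components. The remaining sites cut the band between them into vertical strips. The height of the band decides how many teeth it reaches, and the strips can then be distributed among those teeth at will.

We write points of the plane as $(\xi,z)$. A \emph{sequence of teeth}, finite or infinite, consists of points $0=s_0<s_1<s_2<\cdots$ in $[0,1)$ and continuous functions $b_k\geq0$ that vanish outside $(s_{k-1},s_k)$. We require the depths $\delta_k=\max b_k$ to satisfy $1>\delta_1>\delta_2>\dots>0$, and to tend to $0$ if the sequence is infinite. Put
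\begin{align*}
g_+=1-\sum_{k\text{ odd}}b_k,\qquad g_-=1-\sum_{k\text{ even}}b_k,
\end{align*}
and, inside $X=[0,1]\times[-2,2]$,
\begin{align}\label{eqn: combs}
X_1=\{g_+(\xi)\leq z\leq g_+(\xi)+1\},\qquad X_2=\{g_-(\xi)\leq -z\leq g_-(\xi)+1\}.
\end{align}

\begin{prop}\label{prop: teeth}
Let $m=N-2\geq1$, suppose that there are at least $m+1$ teeth, and let
\begin{align*}
0<\eps<\frac1{2m}\min_{1\leq r\leq m}(\delta_r-\delta_{r+1}).
\end{align*}
Take the sites $y_\pm=(0,\pm1)$ and $y_i=(\eps i,0)$ for $1\leq i\leq m$. Then every set of indices that contains $+$ and $1$, and does not contain $-$, is essential.
\end{prop}

\begin{proof}
Let $S$ be such a set. Split $1,\dots,m$ into maximal runs of consecutive indices that lie all in $S$ or all outside $S$. Let $r\leq m$ be the number of runs and $n_k$ the length of the $k$th run. As $1\in S$, the $k$th run lies in $S$ exactly when $k$ is odd. Put $h=1-\frac12(\delta_r+\delta_{r+1})$. By the choice of $\eps$,
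\begin{align}\label{eqn: band}
1-\delta_r<h<h+\eps m<1-\delta_{r+1}.
\end{align}
For $k\leq r$ we have $\delta_k>1-h$. So there is an open interval $U_k\subset(s_{k-1},s_k)$ on which $1-b_k<h$.

Choose $0=t_0<t_1<\dots<t_m=1$ so that $t_1,\dots,t_{m-1}$ consist of $s_1,\dots,s_{r-1}$ and of $n_k-1$ points of $U_k$ for each $k\leq r$. If $i$ belongs to the $k$th run, then $(t_{i-1},t_i)$ meets $U_k$. Moreover $[t_{i-1},t_i]$ lies in $[s_{k-1},s_k]$ when $k<r$, and in $[s_{r-1},1]$ when $k=r$.

Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $i$ on $[t_{i-1},t_i]$. It is convex, and $0\leq\varphi\leq m$. The function
\begin{align*}
\max\{z-h,\ -z-h,\ \eps\varphi(\xi)\}
\end{align*}
is a maximum of affine functions whose gradients are the sites. The corresponding cells are
\begin{align*}
\Lag_\pm=\{\pm z\geq h+\eps\varphi(\xi)\},\qquad \Lag_i=\{t_{i-1}\leq\xi\leq t_i,\ |z|\leq h+\eps\varphi(\xi)\}.
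\end{align*}
The cell $\Lag_+$ misses $X_2$. It contains $X_1\cap\{z\geq1\}$, so it has positive mass. The cell $\Lag_-$ is handled in the same way.

Now let $i$ belong to the $k$th run, say with $k$ odd. Then $\Lag_i$ contains the set
\begin{align*}
\{\xi\in U_k\cap(t_{i-1},t_i),\ 1-b_k(\xi)<z<h\},
\end{align*}
which is a non-empty open subset of $X_1$. So $\Lag_i$ has positive mass. Any even tooth that is non-zero somewhere on $[t_{i-1},t_i]$ has index greater than $r$. Hence $g_-\geq1-\delta_{r+1}$ on this interval, and by \eqref{eqn: band} the cell misses $X_2$. For even $k$ the same argument applies with $X_1$ and $X_2$ exchanged. Thus $S$ is essential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main count}]
Let $\beta\geq0$ be a smooth function with compact support in $(0,1)$ and maximum $1$. For $0<\delta\leq1$ take
\begin{align*}
s_k=1-2^{-k},\qquad b_k(\xi)=\delta\,2^{-k^2}\beta\big(2^k(\xi-s_{k-1})\big).
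\end{align*}
The $j$th derivative of $b_k$ is $O_j(\delta\,2^{-k^2+jk})$. So $g_\pm$ are smooth, and they tend to $1$ in $C^\infty$ as $\delta\to0$. The sets \eqref{eqn: combs} are the images of $[0,1]\times[1,2]$ and $[0,1]\times[-2,-1]$ under the shears $(\xi,z)\mapsto(\xi,z\pm(g_\pm(\xi)-1))$. They do not depend on $N$, and Proposition \ref{prop: teeth} provides $2^{m-1}=2^{N-3}$ essential sets.
\end{proof}

By Proposition \ref{prop: walls} and Theorem \ref{thm: degenerate} we obtain the following limit on improving \cite{Ban19}.

\begin{cor}
Take the source and sites of Theorem \ref{thm: main count}, with a density as in Remark \ref{rmk: densities}. Given any family of fewer than $2^{N-3}$ hyperplanes of $\{\inner{\lambda}{\ov}=1\}$, there is a positive $\lambda$ on none of them for which the maximizer of $\Phi_\lambda$ is not unique up to constants. At one of the maximizers the kernel of $DG$ has dimension at least two.
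\end{cor}

\begin{rmk}
The alignment of the sites plays no real role. A cell that misses a compact set, or that has positive mass, keeps this property under small changes of the sites. So the bound holds for an open set of configurations.

The very small scales are needed only to make the source independent of $N$. For a single $N$ one may take $N-1$ triangular teeth with $s_k=k/N$ and $\delta_k=(N-k)/(2N)$, together with $\eps=1/(4N^2)$. The components are then polygons with $O(N)$ vertices, and all coordinates are fractions with denominator $O(N^2)$.
\end{rmk}

With a smaller base, exponential growth occurs for every pair of components that can be separated by a hyperplane.

\begin{thm}\label{thm: convex count}
Let $n\geq2$ and $M=2$. Suppose that $X_1,X_2$ have non-empty interior and are strictly separated by a hyperplane. For instance, they may be any two disjoint convex bodies. Then for every $N\geq5$ there are $N$ sites with at least $4^{\lfloor N/5\rfloor}$ essential sets.
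\end{thm}

\begin{proof}
Let $z$ be an affine function that is positive on $X_1$ and negative on $X_2$. Choose interior points $p_1\in X_1$ and $p_2\in X_2$, and a non-constant affine function $\xi$ vanishing at both. The gradients of $\xi$ and $z$ are independent, so $(\xi,z):\R^n\to\R^2$ is an open map. Hence there are bounded open intervals $I$, $I_1\subset(0,\infty)$ and $I_2\subset(-\infty,0)$ such that $I\times I_a$ lies in the image of the interior of $X_a$ for $a=1,2$.

Write $N=n_1+\dots+n_K$ with $K=\lfloor N/5\rfloor$ and every $n_k\geq5$. Take the sites
\begin{align*}
y_{k,l}=k\nabla\xi+\eps l\nabla z,\qquad 1\leq k\leq K,\quad 1\leq l\leq n_k.
\end{align*}
Fix affine functions $f_k$ of one variable, with slope $k$, such that $f_k$ is strictly larger than the others at some point $\xi_k\in I$.

For each $k$ choose $j_k\in\{1,\dots,n_k-1\}$. Let $\varphi_k$ be a convex piecewise affine function with slopes $1,\dots,n_k$. Place $j_k-1$ of its breakpoints in $I_2$, one at $0$, and the rest in $I_1$. Consider the diagram of
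\begin{align*}
\max_k\,\big(f_k(\xi)+\eps\varphi_k(z)\big).
\end{align*}
The cell of $y_{k,l}$ lies in the slab where $\varphi_k$ has slope $l$. So it misses $X_1$ if $l\leq j_k$, and it misses $X_2$ if $l>j_k$.

The open interval on which $\varphi_k$ has slope $l$ contains a point $z_{k,l}\in I_1\cup I_2$. For small $\eps$, the affine function belonging to $y_{k,l}$ is the unique largest one where $(\xi,z)=(\xi_k,z_{k,l})$. Thus every cell has positive mass. There are finitely many choices of $(j_k)$, so one $\eps$ works for all of them. They give $\prod_k(n_k-1)\geq4^K$ different essential sets.
\end{proof}

\begin{rmk}
We have not determined the best constant between $2^{N-3}$ and $2^{N-1}$, nor the best base of the exponential for convex components.
\end{rmk}

\section{Uniqueness for All Weights}\label{sec: alternative}

We return to a general cost. Although there may be exponentially many essential sets, a single diagram can certify that there are none.

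\begin{thm}\label{thm: alternative}
For each $\emptyset\neq J\subsetneq\{1,\dots,M\}$, exactly one of the following holds: some $\psi$ separates $J$, or some $\psi$ bridges $J$. Consequently there is no degenerate weight if and only if every such $J$ is bridged by some $\psi$.
\end{thm}

\begin{proof}
If $\tilde\psi$ bridges $J$, then by \eqref{eqn: comparison} every $\psi$ has a cell that meets both $X_J$ and $X_{J^c}$. So the two cases exclude each other.

For a non-empty compact set $Z\subset X$ put
\begin{align*}
\theta^i_Z(\psi)=\max_{x\in Z}\,\min_{j\neq i}\,\big(c_j(x)+\psi^j-c_i(x)\big).
\end{align*}
Then $\Lag_i(\psi)$ meets $Z$ if and only if $\psi^i\leq\theta_Z^i(\psi)$. Define $\Theta:\R^N\to\R^N$ by
\begin{align*}
\Theta^i(\psi)=\min\big\{\psi^i+1,\ \theta^i_{X_J}(\psi),\ \theta^i_{X_{J^c}}(\psi)\big\}.
\end{align*}
Let $D\geq1$ bound all the differences $|c_i-c_j|$ on $X$. We claim that $|\Theta^i(\psi)-\min_j\psi^j|\leq D$. The lower bound holds for each of the three terms. For the upper bound, use the first term if $\psi^i$ is minimal and the second term otherwise.

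It follows that the continuous map $\psi\mapsto\Theta(\psi)-(\min_j\psi^j)\ov$ sends $[-D,D]^N$ into itself. By Brouwer's theorem there are $\psi$ and $\kappa\in\R$ with $\Theta(\psi)=\psi+\kappa\ov$. If $\kappa\geq0$, every cell meets both $X_J$ and $X_{J^c}$. If $\kappa<0$, every cell misses one of them. The last claim follows from Lemma \ref{lem: fill}.
\end{proof}

\begin{defin}
The problem \textsc{Uniqueness} takes as input pairwise disjoint convex polygons $X_1,\dots,X_M\subset\R^2$ with rational vertices and non-empty interior, and distinct rational sites. It asks whether, for the quadratic cost and an absolutely continuous source with this support, no positive weight vector is degenerate.
\end{defin}

By Lemma \ref{lem: fill} the answer does not depend on the density.

\begin{cor}\label{cor: upper}
\textsc{Uniqueness} is in $\mathrm{coNP}$. For fixed $M$ it is in $\mathrm{NP}\cap\mathrm{coNP}$, and for $M=2$ it can be solved in polynomial time.
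\end{cor}

\begin{proof}
The condition $x\in X_k\cap\Lag_i(\psi)$ is a system of linear inequalities in $(x,\psi)$. Apply Fourier--Motzkin elimination to the two coordinates of $x$. This describes the set of $\psi$ whose $i$th cell meets $X_k$ by polynomially many linear inequalities of polynomial size.

A certificate for a negative answer names $J$ and, for each $i$, which of $X_J$ and $X_{J^c}$ the $i$th cell misses. It also names one violated inequality for each polygon that the cell misses. The resulting system of strict linear inequalities can be tested in polynomial time.

For a positive answer we use Theorem \ref{thm: alternative}. For each $J$ and $i$, the certificate names one polygon in $X_J$ and one in $X_{J^c}$. For each $J$, the existence of $\psi$ and of points of $\Lag_i(\psi)$ in the named polygons is a linear program. For fixed $M$ there are boundedly many $J$, and for $M=2$ there is nothing to name.
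\end{proof}

\section{Hardness for Many Components}\label{sec: hard}

\begin{thm}\label{thm: hard}
\textsc{Uniqueness} is $\mathrm{coNP}$-complete. This remains true if all components are quadrilaterals and all numerators and denominators are written in unary.

Moreover, suppose that the density is continuous on $\R^2$ and positive in the interior of each component. Then each instance produced by the reduction either has a degenerate weight, or has $\operatorname{rank}DG(\psi)=N-1$ for every $\psi\in\K$.
\end{thm}

The components will be the faces of a grid, slightly shrunk. A separating diagram must have edges running along the narrow gaps between them. We supply a pair of sites in the required direction only for selected gaps. That pair also fixes the slope of the convex function $\max_i\ell_i$ along the gap. So a closed curve of gaps can be used only if the prescribed increments add up to zero.

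This leads to the following problem, which we call \textsc{Zero Cycle}. The input is a subgraph $\Gamma$ of the square grid on $\{0,\dots,L\}^2$ that contains no boundary vertex, together with integers $\omega(v,v')=-\omega(v',v)$ on its oriented edges. Both $L$ and $\omega$ are given in unary. The question is whether $\Gamma$ has an oriented simple cycle $C$ with total weight $\omega(C)=0$.

\begin{lem}\label{lem: zero cycle}
\textsc{Zero Cycle} is $\mathrm{NP}$-hard.
\end{lem}

\begin{proof}
We use two known results. It is NP-complete to decide whether a planar digraph with all in-degrees and out-degrees at most two has a directed Hamiltonian cycle \cite{Ple79}. A planar graph of maximum degree four can be drawn in polynomial time in a square grid of polynomial side $L_0$, with its edges represented by internally disjoint grid paths \cite{Val81,TT89}.

Draw such a digraph in this way, subdividing parallel arcs if necessary. Let $p\geq3$ be the number of its original vertices, and fix one of them, $v_0$. Put $\alpha=2L_0^2+1$. For each integer $A$ with $|A|\leq L_0^2$ make a copy of the drawing, and give it the sum of the following weights:
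\begin{itemize}
\item weight $a$ on each edge from $(a,b)$ to $(a,b+1)$;
\item weight $\alpha$ on the first edge of each arc;
\item weight $-(\alpha p+A)$ on the first edge of each arc leaving $v_0$.
\end{itemize}
Let $\Gamma$ consist of these copies, placed side by side in the interior of a larger grid.

Let $C$ be an oriented simple cycle in copy $A$. Let $q(C)$ be the number of arcs that it traverses forwards minus the number that it traverses backwards. Let $q_0(C)$ be the same count for the arcs leaving $v_0$. If $C$ uses two such arcs, it uses them in opposite senses, so $q_0(C)\in\{-1,0,1\}$. By Green's formula,
\begin{align*}
\omega(C)=\area(C)+\alpha\,q(C)-q_0(C)(\alpha p+A),
\end{align*}
where the signed area satisfies $0<|\area(C)|\leq L_0^2$.

If $q_0(C)=0$, this is not a multiple of $\alpha$, so it is non-zero. Otherwise we may orient $C$ so that $q_0(C)=1$. Since $|\area(C)-A|<\alpha$, we have $\omega(C)=0$ exactly when $q(C)=p$ and $\area(C)=A$. A simple cycle has at most $p$ arcs, so $q(C)=p$ means that $C$ is a directed Hamiltonian cycle. Every possible value of the area occurs as some $A$. Thus $\Gamma$ has a cycle of weight zero if and only if the digraph is Hamiltonian.
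\end{proof}

We now turn an instance $(\Gamma,\omega)$, with at least one edge, into a transport problem. Let $\Omega\geq1$ be an integer bounding $|\omega|$, and put
\begin{align*}
\sigma=\frac1{100L},\qquad \delta=\frac{\sigma}{2(L+1)^4},\qquad \eta=\frac{\sigma}{4(L+1)^2\Omega}.
\end{align*}
Give the grid vertex $(a,b)$ the index $k=a+(L+1)b$, and move it to $(a,b)+\delta k^2(1,1)$. Each vertex moves by at most $\sigma$, so the faces are still convex quadrilaterals. From now on vertices, edges and faces are those of the perturbed grid.

For an edge $e$ from $v$ to $v'$, oriented towards the larger index, put $t_e=v'-v$ and $m_e=\frac12(v+v')$. If $v$ has index $k$, then $t_e$ equals
\begin{align*}
(1,0)+\delta(2k+1)(1,1)\qquad\text{or}\qquad(0,1)+\delta(L+1)(2k+L+1)(1,1).
\end{align*}
Hence $1\leq|t_e|\leq2$, and no two edges of the grid are parallel.

Each edge $e$ of $\Gamma$ receives the two sites
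\begin{align*}
y_e^\pm=m_e+\eta\,\omega(e)\frac{t_e}{|t_e|^2}+s_e^\pm\,t_e^\perp,
\end{align*}
where $t_e^\perp$ is $t_e$ rotated by a right angle and the offsets $s_e^\pm\in[0,\sigma/4]$ are chosen below. We have $|y_e^\pm-m_e|\leq\sigma$. For either orientation $(v,v')$ of $e$,
\begin{align}\label{eqn: increment}
\inner{y_e^\pm}{v'-v}=\tfrac12|v'|^2-\tfrac12|v|^2+\eta\,\omega(v,v').
\end{align}
Below, ``polynomial'' means polynomial in $L$ and $\Omega$.

\begin{lem}\label{lem: generic}
One can choose the offsets in polynomial time, with polynomially bounded denominators, so that the sites are distinct and the following holds. For any two sites $y\neq y'$ and any grid edge $f$,
\begin{align*}
|\inner{y-y'}{t_f}|\geq\gamma,\qquad\text{unless $f\in\Gamma$ and }\{y,y'\}=\{y_f^+,y_f^-\}.
\end{align*}
Here $1/\gamma$ is a polynomially bounded integer.
\end{lem}

\begin{proof}
We require that $s_e^+-s_e^-\neq0$ for each $e$. We also require that $\inner{y-y'}{t_f}\neq0$ for every $f$ whenever $y,y'$ belong to different edges $e,e'$. At least one of $e,e'$ is not parallel to $f$. So each requirement says that some non-constant affine function of the offsets is non-zero.

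Let $Q$ be the number of requirements. Choose the offsets one at a time from $\{j\sigma/(4Q):0\leq j\leq Q\}$. Enforce each requirement at the moment when the last offset on which it depends is chosen. It then excludes at most one value, so a choice is always available.

For the two sites of an edge $e\neq f$ we have $\inner{y_e^+-y_e^-}{t_f}=(s_e^+-s_e^-)\inner{t_e^\perp}{t_f}\neq0$. So all the inner products in the statement are non-zero. Each is a rational number with polynomially bounded denominator, which gives $\gamma$.
\end{proof}

Let $N$ be the number of sites and let $R=2L+1$, so that $|y|\leq R$ for every site. Choose $\eps>0$, with $1/\eps$ a polynomially bounded integer, such that
\begin{align}\label{eqn: eps}
\tau_*:=\frac{3N^2R\eps}{\gamma}<\frac12\qquad\text{and}\qquad (L+1)^2(2R\eps+8R\tau_*)<\eta.
\end{align}
For each bounded face $F$ of the grid, let $o_F$ be the average of its vertices and put
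\begin{align*}
X_F=(1-\tfrac\eps2)F+\tfrac\eps2\,o_F,\qquad X_F'=(1-\eps)F+\eps\,o_F.
\end{align*}
The quadrilaterals $X_F$ are the components of our source. We call $X'_F$ the \emph{core} of $X_F$. It lies in the interior of $X_F$.

\begin{prop}\label{prop: complete}
If $\Gamma$ has a simple cycle of weight zero, then there is a degenerate weight.
\end{prop}

\begin{proof}
Let $C$ be such a cycle. Since $\omega(C)=0$, there is a function $\pi$ on its vertices with $\pi(v')-\pi(v)=\omega(v,v')$ along its edges. The oscillation of $\eta\pi$ is at most $\sigma$. Put $U(v)=\frac12|v|^2+\eta\pi(v)$. For each edge $e=(v,v')$ of $C$ define
\begin{align*}
\ell_e^\pm(x)=U(v)+\inner{y_e^\pm}{x-v}.
\end{align*}
By \eqref{eqn: increment}, both functions agree with $U$ at $v$ and at $v'$. At any other vertex $v''$ of $C$,
\begin{align*}
U(v'')-\ell_e^\pm(v'')=\tfrac12\inner{v''-v}{v''-v'}+\eta\big(\pi(v'')-\pi(v)\big)-\inner{y_e^\pm-m_e}{v''-v}.
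\end{align*}
In the unperturbed grid the first term is at least $\frac12$, because $a(a-1)+b^2\geq1$ at every lattice point other than $(0,0)$ and $(1,0)$. All distances between vertices are at most $2L$. So the right side is at least $\frac12-4\sigma L-\sigma-2\sigma L$, which is positive.

Give the sites of the edges outside $C$ affine functions so low that their cells are empty. Let $e$ be an edge of $C$. Every function $\ell^\pm_{e'}$ with $e'\in C$, $e'\neq e$, is at most $U$ at both ends of $e$, and is strictly smaller at one end. Hence $\ell_e^+$ and $\ell_e^-$ are both maximal along $e$, and they are the only maximal functions at its midpoint. Their difference changes sign across $e$. So each non-empty cell is a convex set with non-empty interior.

Every point of the curve $C$ belongs to two cells, so $C$ avoids the interior of every cell. Each cell therefore lies in the closed region inside $C$ or in the closed region outside $C$. The components do not touch $C$, and there are components on both sides. Thus the diagram separates the set of faces inside $C$, and Lemma \ref{lem: fill} applies.
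\end{proof}

\begin{prop}\label{prop: sound}
Suppose that the faces are colored with two colors, both of which occur. Suppose that in some Laguerre diagram no cell meets cores of both colors. Then $\Gamma$ has a simple cycle of weight zero.
\end{prop}

\begin{proof}
Let $\ell_1,\dots,\ell_N$ be the affine functions of the diagram, and let $V=\max_i\ell_i$. These functions are all $R$-Lipschitz. Let $E$ be the set of grid edges that lie between two faces of different colors. It is non-empty.

Fix $e=(v,v')\in E$, with adjacent faces $F_1,F_2$, and put $x_\tau=v+\tau(v'-v)$ for $\tau\in[0,1]$. For $a=1,2$ the point $(1-\eps)x_\tau+\eps o_{F_a}$ lies in $X'_{F_a}$ and is within $\eps$ of $x_\tau$. No cell contains both of these points. So for every $\tau$ there are indices $i\neq j$ with
\begin{align}\label{eqn: two active}
0\leq(V-\ell_i)(x_\tau)\leq2R\eps,\qquad 0\leq(V-\ell_j)(x_\tau)\leq2R\eps.
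\end{align}
In particular $|(\ell_i-\ell_j)(x_\tau)|\leq2R\eps$.

Unless $\{y_i,y_j\}=\{y_e^+,y_e^-\}$, Lemma \ref{lem: generic} confines $\tau$ to an interval of length at most $4R\eps/\gamma$. The total length of these intervals, over all pairs, is less than $\tau_*$. It follows that $e\in\Gamma$. It also follows that \eqref{eqn: two active} holds for the pair $y_e^\pm$ at some $\tau\leq\tau_*$ and at some $\tau\geq1-\tau_*$.

Let $\ell$ be the affine function of $y_e^+$. The function $\tau\mapsto(V-\ell)(x_\tau)$ is $4R$-Lipschitz, so
\begin{align}\label{eqn: approx increment}
\big|V(v')-V(v)-\inner{y_e^+}{v'-v}\big|\leq2R\eps+8R\tau_*.
\end{align}

Since $E\subset\Gamma$, every endpoint of an edge of $E$ is surrounded by four faces. Going around such a vertex, the color changes an even number of times. So all degrees in $E$ are even, and $E$ contains a simple cycle $C$. It has at most $(L+1)^2$ edges. Sum \eqref{eqn: approx increment} around $C$ and use \eqref{eqn: increment}. The values of $V$ and of $\frac12|v|^2$ cancel, and \eqref{eqn: eps} gives $\eta|\omega(C)|<\eta$. As $\omega(C)$ is an integer, it is zero.
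\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: hard}]
If there is a degenerate weight, then by Theorem \ref{thm: degenerate} some diagram separates the components, and hence their cores. So by Propositions \ref{prop: complete} and \ref{prop: sound}, a degenerate weight exists if and only if $\Gamma$ has a simple cycle of weight zero. The construction takes polynomial time, and every coordinate has polynomially bounded numerator and denominator. Lemma \ref{lem: zero cycle} and Corollary \ref{cor: upper} now give the first part.

For the second part, let $\rho$ be the density and let $\psi\in\K$. The matrix $-DG(\psi)$ is the Laplacian of the graph on the sites with edge weights
\begin{align*}
\frac1{|y_i-y_j|}\int_{\Lag_i(\psi)\cap\Lag_j(\psi)}\rho\,d\mathcal H^1
\end{align*}
(see \cite{KMT19}). Suppose that its rank is less than $N-1$. Then the sites split into two non-empty classes with no edge of positive weight between them.

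All cells have non-empty interior. If two cells meet the interior of the convex set $X_F$, join interior points of the two cells by a segment in the interior of $X_F$ that avoids the vertices of the diagram. This segment only crosses edges of positive weight, so the two cells belong to the same class. Color $F$ by that class. Both colors occur, because every cell has positive mass. No cell meets cores of both colors. Propositions \ref{prop: sound} and \ref{prop: complete} then produce a degenerate weight.
\end{proof}

\begin{rmk}
The margin $d_\lambda$ can be approximated within $\zeta$ in $O((N+M)^2/\zeta)$ steps \cite[Section 8]{Ban19}. So the difficulty of testing \eqref{eqn: SS} comes from high precision in the data. The hardness in Theorem \ref{thm: hard} is of a different kind, since it persists for unary data. By Corollary \ref{cor: upper} it cannot hold for any fixed number of convex polygons, unless $\mathrm{NP}=\mathrm{coNP}$.
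\end{rmk}

\end{document}
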